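# Door-to-Door Postman Problems with Zigzagging Option: Easy and Hard Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the travelling salesman problem behind postman models with zigzagging. Houses lie on both kerbs of the streets, streets are crossed at right angles, every crossing is paid for, and the postman may turn back anywhere. A *plan* prescribes which streets are traversed an odd number of times. We compute a shortest tour with a given plan whenever the plan implies at most three passes through each junction and the houses satisfy a spacing condition. The algorithm is deterministic and polynomial on plane networks, and randomized and pseudo-polynomial on all others. Its tour is globally optimal if the plan solves the zigzag postman problem with an explicit margin.

For plane $d$-regular networks with long streets, $d\ge2$, we obtain a dichotomy. With densely spaced houses, the problem is polynomial for $d\le3$. With sparsely spaced houses, it is polynomial for $d\in\{2,4,6\}$. In both settings it is NP-hard for every other $d$. The main tool is a randomized pseudo-polynomial algorithm for cheapest Euler tours with arbitrary turn costs in graphs of maximum degree six. Degree eight is known to be NP-hard.

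*Key words:* postman problems, zigzagging, travelling salesman problem, turn costs, matroid parity

## 1 Introduction

In the undirected Chinese postman problem with zigzagging option (UCPPZ), a street with houses on both sides is served by one zigzag traversal or by two traversals. Irnich (2008a) solved it in polynomial time as a $T$-join problem. That model does not charge for crossing streets at junctions, and it does not let the postman turn back halfway along a street. With these two features, connectivity is no longer free and the task becomes a travelling salesman problem (TSP) through the houses. We ask when this TSP can still be solved exactly.

An instance of the *door-to-door postman problem* (DDPP) consists of a connected graph $G=(V,E)$ of junctions and at least two streets. Loops and parallel streets are allowed. The street ends at each junction are cyclically ordered, and the instance is *plane* if these orders come from a drawing of $G$ in the plane.

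Street $e$ has two kerbs, a positive integer length $\ell_e$ and a positive integer width $w_e$. It has at least one house, and its houses lie on the kerbs at integer positions strictly between $0$ and $\ell_e$. At each junction other than a dead end, the neighbouring kerbs of consecutive streets meet. Kerb ends are called *corners*. The postman walks along kerbs and may cross street $e$ anywhere, at a right angle, at cost $w_e$. We seek a shortest closed walk that visits all houses.

Ratliff and Rosenthal (1983) solved the TSP in a row of parallel aisles by dynamic programming, a method that depends on small treewidth. On general street networks, turn penalties make postman problems NP-hard (Benavent and Soler, 1999), and Irnich (2008b) handles turns and street crossings by a transformation into the TSP. Frei *et al.* (2024) study another family of problems between the postman and the salesman. For Euler tours with turn costs, Ellis-Monaghan *et al.* (2015) proved NP-hardness at maximum degree eight and solved the non-crossing case in 4-regular plane graphs.

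We make three contributions.

First, we find cheapest Euler tours with arbitrary junction costs at maximum degree six, in randomized time polynomial in the size of the graph and the largest cost (Theorem 1). We know of no earlier algorithm for this weighted problem. We claim no priority for the feasibility version with forbidden turns, on which see Dvořák (2004).

Second, we reduce the DDPP with prescribed zigzag decisions to this Euler tour problem, provided that the houses satisfy a spacing condition and the decisions imply at most three passes per junction. A $T$-join computation tests a sufficient condition for the result to be optimal among all tours (Theorem 3).

Third, we classify plane $d$-regular networks with long streets (Theorem 4). The terms long, dense and sparse are defined in Section 5.

| Junction degree $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Dense houses | P | P | NP-hard | NP-hard | NP-hard | NP-hard |
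| Sparse houses | P | NP-hard | P | NP-hard | P | NP-hard |

Zigzagging pays for sparse houses but not for dense ones, and this exchanges the roles of three-way and four-way junctions. The polynomial cases place no bound on the treewidth of $G$ or on the number of houses per street.

Section 2 relates tours to the UCPPZ. Section 3 treats Euler tours with junction costs, and Section 4 applies the results to the DDPP. Section 5 proves the classification, and Section 6 concludes.

## 2 Tours, Plans and the UCPPZ

We represent each street by a ladder. It has one rung at each end, called a *crosswalk*, and two rungs at every position that has a house. Houses sit on the first of these two rungs. Consecutive rungs are joined by two kerb edges, which form a *bay*. Thus every house position has a bay of length zero.

Gluing the ladders at the corners gives the *walking graph* $N$. Distances between houses in $N$ are the true walking distances. A *tour* is a connected multiset $R$ of edges of $N$ that has even degrees and covers all houses. Its length is $|R|$. We may always reduce multiplicities to at most two.

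A tour meets every cut an even number of times. Hence it uses all bays of a street with the same parity, and the streets of odd parity form a subgraph of $G$ with even degrees. We call every such set $Z\subseteq E$ a *plan*.

Let $a_e$ be the length of a shortest walk within street $e$ that leads from one end to the other and visits all its houses. The cost of a plan is

$$c(Z)=\sum_{e\in Z}a_e+\sum_{e\notin Z}2\ell_e .$$

Minimizing $c$ is a UCPPZ in which deadheading has been absorbed into $a_e$. It is a shortest $\varnothing$-join problem with weights $a_e-2\ell_e$, and so is polynomial (Schrijver, 2003, Chapter 29). The values $a_e$ are computed in the same way as the cell costs in Section 4.

Let $\gamma_e$ be the greatest length of a stretch of one kerb of $e$ with no house in its interior. Let $W_e$ be the total length of the crosswalks at the first junction of $e$, plus that at the second. Then $W_e\ge2w_e$. Put

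$$\kappa_e=4W_e+2\gamma_e,\qquad \kappa(F)=\sum_{e\in F}\kappa_e .$$

**Proposition 1** *Let $R$ be a tour with plan $Z$, and let $Z'$ be any plan. There is a tour with plan $Z'$ of length at most $|R|+c(Z')-c(Z)+\kappa(Z\triangle Z')$.*

**Proof:** Let $R_e$ be the part of $R$ in street $e$, viewed in the ladder before gluing. Each component of $R_e$ contains a corner.

If $e\in Z$, exactly one corner at each end has odd degree in $R_e$, and these two corners lie in the same component. Adding both crosswalks twice gives a walk from end to end through all houses of $e$. Hence $|R_e|\ge a_e-4w_e$.

If $e\notin Z$, every bay is unused or used at least twice. No house lies between two unused bays, so $|R_e|\ge2\ell_e-2\gamma_e$.

For each $e\in Z\triangle Z'$, replace $R_e$ by a walk of length $a_e$ if $e\in Z'$, and by the two kerbs otherwise. Since $Z'$ is a plan, every junction now has an even number of odd corners. At each junction incident with $Z\triangle Z'$, add every crosswalk once or twice so that all corners become even.

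All corners of a replaced street are now connected with each other and with its houses. The result is therefore a tour with plan $Z'$. The added crosswalks cost at most $2W_e$ per replaced street, and $\max\{4w_e,2\gamma_e\}+2W_e\le\kappa_e$. $\diamond$

In the spirit of Bilu and Linial (2012), call a plan $Z^*$ *stable* if

$$c(Z)-c(Z^*)\ge\kappa(Z\triangle Z^*)\qquad\text{for all plans }Z. \tag{1}$$

By Proposition 1, some shortest tour then has plan $Z^*$. A stable plan is the unique minimizer of $c$. To test (1), add $\kappa_e$ to the cost of the mode that $Z^*$ uses on each street $e$, and check that $Z^*$ is still optimal.

## 3 Euler Tours with Junction Costs

Let $H$ be a connected multigraph with $n$ nodes, all of even degree. A *pairing* at a node $v$ partitions the edge ends at $v$ into pairs. A choice of pairings at all nodes divides the edges into closed trails. It is an *Euler tour* if there is only one trail.

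Every pairing $\pi$ at $v$ has a given cost $c_v(\pi)$, and we minimize the sum of these costs. Turn costs are the special case in which $c_v(\pi)$ is a sum over the pairs of $\pi$.

### 3.1 General Graphs

Consider a node of degree six with ends $1,\dots,6$. For $i\le3<j$, let $\pi_{ij}$ be the pairing whose only pair between $\{1,2,3\}$ and $\{4,5,6\}$ is $ij$. Fix the pairings at all other nodes. Let $\chi(\pi)\in GF(2)$ be $1$ if $\pi$ completes them to an Euler tour, and $0$ otherwise. The next statement is the six-point case of the rank bound of Cygan *et al.* (2018), in the basis that we need.

**Proposition 2** *For each of the 15 pairings $\pi$, the value $\chi(\pi)$ is a linear combination of $\chi(\pi_{14})$, $\chi(\pi_{24})$, $\chi(\pi_{15})$ and $\chi(\pi_{25})$, with coefficients that depend only on $\pi$.*

**Proof:** If some closed trail avoids the node, then $\chi=0$. Otherwise the trails outside the node define a pairing $\rho$ of its six ends, and $\chi(\pi)=1$ exactly if $\pi\cap\rho=\varnothing$. Two pairings share zero, one or three pairs. Therefore

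$$\chi(\pi)=1+|\pi\cap\rho|\pmod 2 .$$

The pairings $\pi_{14},\pi_{24},\pi_{34}$ contain $56$ three times and each pair within $\{1,2,3,4\}$ once. Their intersections with $\rho$ have total size five if $56\in\rho$, and one otherwise. By symmetry,

$$\chi(\pi_{3j})=\chi(\pi_{1j})+\chi(\pi_{2j}),\qquad \chi(\pi_{i6})=\chi(\pi_{i4})+\chi(\pi_{i5}).$$

This settles the nine pairings $\pi_{ij}$.

Up to symmetry, each of the other six is $\pi=\{14,25,36\}$. The pairings $\pi,\pi_{14},\pi_{25},\pi_{36}$ contain each pair of $\pi$ twice, and each pair within $\{1,2,3\}$ or $\{4,5,6\}$ once. Since $\rho$ has zero or two pairs of the latter kind, $\chi(\pi)=\chi(\pi_{14})+\chi(\pi_{25})+\chi(\pi_{36})$. $\diamond$

We also use a theorem of Cohn and Lempel (1972); see Traldi (2011) for this formulation. Let $Q$ be an Euler tour of a 4-regular graph, and orient the edges along $Q$. At each node, exactly one pairing other than that of $Q$ respects the orientation. Let $A$ be the symmetric 0/1 matrix with $A_{uv}=1$ exactly if the distinct nodes $u,v$ occur along $Q$ in the order $u,v,u,v$. Then switching to the other pairing at the nodes of a set $X$ gives an Euler tour if and only if $\det A[X]=1$ over $GF(2)$. Here $A[X]$ is the principal submatrix, and $\det A[\varnothing]=1$.

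**Theorem 1** *Let $H$ have maximum degree six and integer costs $0\le c_v(\pi)\le C$. A cheapest Euler tour can be found with probability at least $1-2^{-n}$ in time polynomial in $n$ and $C$.*

**Proof:** Add loops to make $H$ 6-regular. A pairing that closes a trail within the new loops occurs in no Euler tour and gets cost zero. Any other pairing induces a pairing of the old ends and inherits its cost.

Take indeterminates $t$ and $\xi_{v,\pi}$, and define over $GF(2)$

$$P=\sum_{\text{Euler tours }(\pi_v)}\ \prod_v\xi_{v,\pi_v}\,t^{c_v(\pi_v)} .$$

Different tours give different monomials, so the least exponent of $t$ in $P$ is the optimal cost. We express $P$ through one determinant.

Split each node $v$ into $v'$ with ends $1,2,3$ and $v''$ with ends $4,5,6$, and join $v'$ and $v''$ by a new edge. Choose an Euler tour $Q$ of the resulting 4-regular graph, and let $A$ be its matrix. Number the ends so that $Q$ pairs the new edge with $1$ and $4$, while the other orientation-respecting pairings use $2$ and $5$. Switching at $\varnothing$, $\{v'\}$, $\{v''\}$ and $\{v',v''\}$ then produces $\pi_{14},\pi_{24},\pi_{15}$ and $\pi_{25}$, respectively.

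Applying Proposition 2 at one node after another gives

$$P=\sum_X\det A[X]\ \prod_v\alpha_v\big(X\cap\{v',v''\}\big). \tag{2}$$

Each $\alpha_v(Y)$ is an explicit sum of terms $\xi_{v,\pi}t^{c_v(\pi)}$. The sum $\alpha_v(\varnothing)$ is nonzero because it contains the term of $\pi_{14}$.

Write $\alpha_0,\alpha_1,\alpha_2,\alpha_{12}$ for the four values of $\alpha_v$, in the above order. Let $B$ be the block-diagonal matrix whose block on $\{v',v''\}$ is

$$\frac1{\alpha_0^2}\begin{pmatrix}\alpha_1^2&\alpha_1\alpha_2+\alpha_0\alpha_{12}\\ \alpha_1\alpha_2+\alpha_0\alpha_{12}&\alpha_2^2\end{pmatrix}.$$

In characteristic two, the principal minor of this block on $Y$ is $(\alpha_v(Y)/\alpha_0)^2$ for each of the four sets $Y$. By the Cauchy–Binet formula,

$$\det(I+AB)=\sum_{|X|=|X'|}\det A[X,X']\,\det B[X',X].$$

Both matrices are symmetric, so the terms for $(X,X')$ and $(X',X)$ cancel when $X\ne X'$. Squaring is additive, and $(\det A[X])^2=\det A[X]$. Hence (2) yields

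$$P^2=\det(I+AB)\prod_v\alpha_v(\varnothing)^2 . \tag{3}$$

Substitute independent uniform elements of $GF(2^k)$ for the $\xi_{v,\pi}$. The lowest coefficient of $P$ has degree $n$ in these variables, and each $\alpha_v(\varnothing)$ is linear in them. By Schwartz (1980), the probability that any of these vanishes is at most $2n/2^k$. After clearing denominators, (3) requires a $2n\times2n$ determinant whose entries have degree at most $2C$ in $t$. This gives the optimal cost in polynomial time.

To construct a tour, treat the nodes in turn. For a candidate pairing at $v$, raise the costs of all other pairings at $v$ by one. The optimum is unchanged exactly if the candidate belongs to an optimal tour, and in that case we keep the change. There are at most $15n$ such tests, so $k=O(n)$ gives the stated probability. $\diamond$

Formula (2) places the problem close to linear delta-matroid parity (Geelen *et al.*, 2003). Cancellation in characteristic two was used for Hamiltonian cycles by Björklund (2014).

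### 3.2 Plane Graphs

For non-crossing tours in plane graphs, randomization and the dependence on $C$ can be avoided. The link between such tours, spanning trees of hypergraphs and matroid parity is known (Lovász, 1980; Andersen and Fleischner, 1995; Demaine and Rudoy, 2018). We need a version with arbitrary costs.

Draw $H$ on the sphere and colour its faces black and white so that adjacent faces differ. A non-crossing pairing at $v$ corresponds to a non-crossing partition of the black angles at $v$, in which the angles of one class are merged.

Form the bipartite graph of black faces and classes, with one edge for each black angle. The closed trails are the boundary curves of the merged black region, which is a thickening of this bipartite graph. Consequently,

$$\text{the pairings form an Euler tour if and only if this bipartite graph is a tree.} \tag{4}$$

**Theorem 2** *If $H$ is plane and has maximum degree six, a cheapest Euler tour with non-crossing pairings can be found in deterministic polynomial time, for arbitrary rational costs.*

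**Proof:** Iwata and Kobayashi (2022) solve the following problem in polynomial time. Given a matrix over $GF(2)$ whose columns are partitioned into weighted pairs, find a column base of minimum weight that is a union of pairs. We apply this to the incidence matrix of an auxiliary graph.

The auxiliary graph has one node for each black face. For each node $v$ of $H$, it also has an edge $\epsilon_v$ on two private nodes. If the number of black faces plus $n$ is even, add one more such edge, so that the rank is even. The pairs are as follows, each using its own parallel copies of the edges.

1. For two black angles at $v$, lying in faces $f,f'$, take $\{ff',\epsilon_v\}$.
2. For three black angles at $v$, lying in faces $f,f',f''$, take $\{ff',f'f''\}$.
3. Any two different edges $\epsilon$ form a pair of weight zero.

The weight of a pair of type 1 or 2 is the cost of merging exactly those angles, minus the cost of merging none at $v$.

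A base contains at most one pair of type 1 or 2 for each $v$, because any two of them contain a circuit. Its edges between faces form a spanning tree, so it defines an Euler tour by (4). Conversely, an Euler tour defines such pairs, and the unused edges $\epsilon$ are even in number and can be paired. Weight and cost differ by a constant. $\diamond$

## 4 The Solution of the DDPP

To apply Section 3, we cut each street at a place where the behaviour of a shortest tour is known in advance.

A house of street $e$ is *detached* if its position differs by more than $2w_e$ from $0$, from $\ell_e$, and from the position of every other house of $e$. A plan $Z$ is *admissible* if

- every street in $Z$ has a detached house, and
- every street outside $Z$ satisfies $\ell_e>5\gamma_e+6w_e$.

For $e\in Z$, choose a detached house. For $e\notin Z$, choose a house within $\gamma_e/2$ of the middle of the street. The zero-length bay at the chosen house is the *gate* of $e$. A bay is *clean* in a tour if each of its two kerb edges is used exactly once.

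**Proposition 3** *Let $Z$ be admissible. Among the shortest tours with plan $Z$, there is one with the following properties. For $e\in Z$, it uses the gate exactly once, on the kerb of the chosen house. For $e\notin Z$, the gate is clean.*

**Proof:** Start with a shortest tour with plan $Z$. Each modification below preserves the plan and changes the edges of only one street. We can therefore treat the streets separately, and we omit the index $e$.

*Case 1: $e\in Z$.* The two bays next to the gate are longer than $2w$, and each is used once or three times. If one is used three times, delete its doubled kerb edge and add both bounding rungs twice. This gives a shorter tour. Hence each is used once.

The tour thus traverses these two bays and the gate in a single walk through the chosen house. Replace this walk by one with the same ends that follows the kerb of the house, crossing on the two outer rungs if necessary. The length does not increase.

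*Case 2: $e\notin Z$.* Suppose that the gate is not clean. Its position $x$ satisfies $x>2\gamma+3w$ and $\ell-x>2\gamma+3w$.

We first obtain a clean bay before the gate. If there is none, all kerb edges up to the gate have even multiplicity. The same then holds for all rungs at positions in $(0,x)$.

Suppose that none of these rungs is used. On each kerb, the unused part of $(0,x)$ is then a single stretch with no house in its interior. Hence both kerbs are doubled on at most three intervals of total length at least $x-2\gamma>3w$. On the longest interval, remove one copy of each kerb and add the two bounding rungs. This gives a shorter tour, a contradiction.

So some rung in $(0,x)$ is used twice. Give multiplicity one to the two kerb edges and the two rungs of its zero-length bay. Parity and connectivity are preserved, the length does not increase, and this bay is now clean. In the same way we obtain a clean bay behind the gate.

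Let $[y,y']$ be the range of the ladder between the two clean bays. An Euler tour of $R$ traverses this part in two walks.

If each walk has both ends on one kerb, replace the walks by the two kerbs. Otherwise each walk contains a crossing, and there are two possibilities.

- The walks together reach every position in $[y,y']$. Their length is then at least $2(y'-y)+2w$. Replace them by the two kerbs and one doubled rung.
- One walk starts and ends at $y$ and reaches as far as $s$. The other starts and ends at $y'$ and reaches as far as $s'>s$. Their length is at least $2(s-y)+2(y'-s')+2w$, and no house lies in $(s,s')$. Replace each by a walk that goes out on one kerb and returns on the other. Within this part of the ladder, turn on the last rung at $s$ and on the first rung at $s'$.

In each case we get a tour that is no longer. Since $x$ is the position of a house, the gate is clean. $\diamond$

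Let $H_Z$ arise from $G$ by doubling the streets outside $Z$. We say that $Z$ makes $\deg_{H_Z}(v)/2$ *passes* through junction $v$.

**Theorem 3** *Let $Z$ be an admissible plan that makes at most three passes through every junction. A shortest tour with plan $Z$ can be computed*

1. *in deterministic polynomial time if the instance is plane;*
2. *for any instance, with high probability, in time polynomial in the input size and the largest length or width.*

*If $Z$ is stable, this tour is shortest among all tours. If $Z$ only minimizes $c$, its length exceeds the optimum by at most $\kappa(E)$.*

**Proof:** Deleting the kerb edges of all gates divides $N$ into one *cell* per junction. The gate edges used in Proposition 3 are the edges of $H_Z$. Call their end nodes *ports*. Every cell has at most six ports.

For a pairing $\pi$ of the ports of cell $v$, let $c_v(\pi)$ be the least total length of walks in the cell that join the paired ports and together visit all its houses. A tour as in Proposition 3 induces an Euler tour of $H_Z$ whose cost is at most its length. Conversely, every Euler tour of $H_Z$ expands to a tour with plan $Z$ whose length equals its cost. The two optimal values are therefore equal.

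A cell consists of the crosswalks of one junction with a ladder attached to each, so it has treewidth at most two. Each of the at most three walks is described by edge multiplicities in $\{0,1,2\}$ that form a connected graph whose odd nodes are its two ports. These conditions and the covering of the houses are expressible in monadic second-order logic with parity. Hence $c_v(\pi)$ can be computed in polynomial time by dynamic programming (Courcelle, 1990; Arnborg *et al.*, 1991). Theorem 1 now proves part 2.

In a plane instance, each cell lies in a disc with its ports on the boundary. Two walks with alternating ports must share a node. At this node they can be recombined in two other ways, one of which preserves a single closed walk. This leaves the length and the pairings of the other cells unchanged, and it reduces the number of crossing pairs of ports. Some cheapest Euler tour is therefore non-crossing, and Theorem 2 proves part 1.

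The last two statements follow from Proposition 1. $\diamond$

If $G$ has maximum degree three, every plan meets the bound on the passes. At a four-way junction, the bound fails only if none of the four streets belongs to the plan.

## 5 Dense and Sparse Streets

We call a street

- *long* if $\ell_e\ge16W_e$ and $\ell_e\ge8\gamma_e$;
- *dense* if $\gamma_e\le w_e/2$;
- *sparse* if all its houses are detached.

**Proposition 4** *Let all streets be long. If all are dense, the plan $\varnothing$ is admissible and stable. If all are sparse and all degrees are even, the plan $E$ is admissible and stable.*

**Proof:** A long street has $\kappa_e\le\ell_e/2$ and $\ell_e>5\gamma_e+6w_e$. Both plans are therefore admissible.

In a dense street, consider an end-to-end walk through all houses with $k$ crossings. It leaves at most $k+3$ stretches of kerb uncovered, each of length at most $\gamma_e$. At positions where both kerbs are covered, it passes at least three times, by parity. Its length is thus at least

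$$3\ell_e-2(k+3)\gamma_e+kw_e\ \ge\ 3\ell_e-3w_e .$$

Hence $a_e-2\ell_e\ge\kappa_e$.

A sparse street has fewer than $\ell_e/(2w_e)$ houses. Visiting them in order shows that $a_e\le3\ell_e/2$, so $2\ell_e-a_e\ge\kappa_e$.

In both cases (1) follows by summation. $\diamond$

For the hardness proofs, *breaking* a node of degree $k$ means replacing it by $k$ nodes of degree one. Demaine and Rudoy (2018) proved that the following problem is NP-complete for every fixed $k\ge4$: given a planar $k$-regular multigraph, decide whether breaking some of its nodes turns it into a tree. We may assume that the multigraph is connected and embedded.

**Theorem 4** *Consider instances in which all streets are long. The DDPP can be solved within the time bounds of Theorem 3 if*

1. *all streets are dense and all degrees are at most three, or*
2. *all streets are sparse and all degrees belong to $\{2,4,6\}$.*

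*On plane $d$-regular instances, it is strongly NP-hard for dense streets and each fixed $d\ge4$, and for sparse streets and each fixed $d\ge3$ other than $4$ and $6$.*

**Proof:** The algorithms follow from Proposition 4 and Theorem 3. For hardness we distinguish three cases. In each, $m$ is the number of streets, and all numbers are polynomially bounded.

*Case 1: dense streets, $d\ge4$.* Let $G$ be a $d$-regular instance of the breaking problem, with $f=m-|V|+2$ faces. Breaking a set $U$ merges the faces around each of its nodes. The result is a forest exactly if all faces are merged into one. By counting nodes and edges, it is a tree exactly if, in addition, $(d-1)|U|=f-1$. We may thus assume that

$$r_0=\frac{d(f-1)}{d-1}$$

is an integer.

Give all streets width $w=2r_0+4$ and length $\ell=32dw$, with houses at all odd positions on both kerbs. These streets are long and dense. The kerbs form one cycle for each face. We show that a tour of length at most $2m\ell+r_0w$ exists exactly if $G$ can be broken into a tree.

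If breaking $U$ gives a tree, take all kerbs and the crosswalks at $U$. This is a tour of the required length.

For the converse, Propositions 3 and 4 give a shortest tour in which all gates are clean. Suppose that it makes $r$ crossings. It leaves at most $r$ stretches of the kerb cycles uncovered, each of length at most two. Its length is therefore at least $2m\ell+r(w-2)$, and the length bound implies $r\le r_0$.

In each cell, every corner is joined by kerbs to two ports. For each walk of the tour in this cell, join the corners of its two ports. This gives a 2-regular graph on the $d$ corners, whose components we call *groups*.

The crossings made by the walks of a group with $j$ corners project to a closed walk through these corners on the cycle of crosswalks. Such a closed walk either uses all $d$ crosswalks or stays on a path. The group therefore accounts for at least

$$\min\{d,\,2(j-1)\}\ \ge\ \frac{d(j-1)}{d-1}$$

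crossings, and this inequality is strict for $1<j<d$.

Since the tour is connected, the groups connect all $f$ kerb cycles. Hence $\sum(j-1)\ge f-1$, summed over all groups. Together with $r\le r_0$, this forces $\sum(j-1)=f-1$ and $j\in\{1,d\}$ for every group. Breaking the junctions that have a group of size $d$ thus gives a tree.

*Case 2: sparse streets, $d=2k\ge8$.* Obtain $G$ by doubling every edge of a $k$-regular instance of the breaking problem. Colour the faces between the two copies black.

Give every street width $1$ and length $\ell=17g$, where $g=2d$. Place houses at $g,2g,\dots,16g$ on alternating kerbs, so that the first house seen from either end is on the left. These streets are long and sparse.

Some shortest tour has plan $E$. By the argument in Case 1 of Proposition 3, it uses every bay of positive length exactly once. It therefore follows an Euler tour of $G$.

The tour crosses at least once between consecutive houses. At a junction, the left kerbs lead to $d$ distinct corners, so one crossing suffices exactly if the two street ends are neighbours in the cyclic order. Hence the optimum is $m(\ell+16)$ exactly if $G$ has an Euler tour that pairs only neighbouring ends.

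There are two such pairings at a junction. One merges all black angles, and the other merges none. The bipartite graph in (4) is then a subdivision of the original multigraph, broken at the junctions of the second kind. By (4), the required Euler tour exists exactly if that multigraph can be broken into a tree.

*Case 3: sparse streets, $d$ odd.* We reduce from the Hamiltonian cycle problem in planar cubic graphs (Garey *et al.*, 1976). The use of ladders with two modes of traversal goes back to Itai *et al.* (1982).

Given a planar cubic graph with $n$ nodes, add $(d-3)/2$ loops at each node. Use the streets of Case 2, now with $g=10m$, and put

$$L=(m-n/2)\,\ell+(n/2)(2\ell-2g).$$

Given a Hamiltonian cycle, zigzag along its streets and along the loops. Serve each remaining street from both ends, omitting one inner bay of length $g$. Add every crosswalk once or twice to make all degrees even. This tour has length at most $L+19m<L+2g$.

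Conversely, consider a tour shorter than $L+2g$. A street of odd parity costs at least $\ell$. A street of even parity costs at least $2\ell-2g=\ell+15g$, and at least $2\ell$ unless it has an unused bay. Every junction is incident with an even street that is not a loop.

The length bound therefore forces exactly $n/2$ even streets. They form a perfect matching, and each has an unused bay. Since the tour is connected, the complementary 2-factor of the cubic graph is connected. It is a Hamiltonian cycle. $\diamond$

## 6 Conclusions

For a stable and admissible zigzag plan with at most three passes per junction, the solution of the UCPPZ extends to a shortest tour through the individual houses. The plan comes from a $T$-join. Crossings and turning points come from matroid parity on plane networks, and from the determinant (3) in general. Cases 1 and 2 of Theorem 4 show that four passes are NP-hard even for stable and admissible plans. Case 3 with $d=3$ shows that, without stability, finding the best plan is NP-hard even when every plan makes at most three passes.

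The results have three limitations. The constants in the definition of long streets are not optimized and exclude typical city blocks. The hardness instances may contain loops and parallel streets and need not be drawable to scale. Diagonal crossings are not covered. We also leave open whether Theorem 1 holds with a deterministic algorithm that is polynomial for costs given in binary.

## References

Andersen, L. and Fleischner, H. (1995). The NP-completeness of finding A-trails in Eulerian graphs and of finding spanning trees in hypergraphs. *Discrete Applied Mathematics*, **59**, 203–214.

Arnborg, S., Lagergren, J., and Seese, D. (1991). Easy problems for tree-decomposable graphs. *Journal of Algorithms*, **12**, 308–340.

Benavent, E. and Soler, D. (1999). The directed rural postman problem with turn penalties. *Transportation Science*, **33**, 408–418.

Bilu, Y. and Linial, N. (2012). Are stable instances easy? *Combinatorics, Probability and Computing*, **21**, 643–660.

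Björklund, A. (2014). Determinant sums for undirected Hamiltonicity. *SIAM Journal on Computing*, **43**, 280–299.

Cohn, M. and Lempel, A. (1972). Cycle decomposition by disjoint transpositions. *Journal of Combinatorial Theory, Series A*, **13**, 83–89.

Courcelle, B. (1990). The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation*, **85**, 12–75.

Cygan, M., Kratsch, S., and Nederlof, J. (2018). Fast Hamiltonicity checking via bases of perfect matchings. *Journal of the ACM*, **65**(3), Article 12.

Demaine, E. and Rudoy, M. (2018). Tree-residue vertex-breaking: a new tool for proving hardness. In *16th Scandinavian Symposium and Workshops on Algorithm Theory*, LIPIcs 101.

Dvořák, Z. (2004). Eulerian tours in graphs with forbidden transitions and bounded degree. KAM-DIMATIA Series, Charles University, Prague.

Ellis-Monaghan, J., McDowell, A., Moffatt, I., and Pangborn, G. (2015). DNA origami and the complexity of Eulerian circuits with turning costs. *Natural Computing*, **14**, 491–503.

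Frei, F., Ghazy, A., Hartmann, T., Hörsch, F., and Marx, D. (2024). From Chinese postman to salesman and beyond I: Approximating shortest tours δ-covering all points on all edges. arXiv:2410.10613.

Garey, M., Johnson, D., and Tarjan, R. (1976). The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, **5**, 704–714.

Geelen, J., Iwata, S., and Murota, K. (2003). The linear delta-matroid parity problem. *Journal of Combinatorial Theory, Series B*, **88**, 377–398.

Irnich, S. (2008a). Undirected postman problems with zigzagging option: A cutting-plane approach. *Computers & Operations Research*, **35**(12).

Irnich, S. (2008b). Solution of real-world postman problems. *European Journal of Operational Research*, **190**, 52–67.

Itai, A., Papadimitriou, C., and Szwarcfiter, J. (1982). Hamilton paths in grid graphs. *SIAM Journal on Computing*, **11**, 676–686.

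Iwata, S. and Kobayashi, Y. (2022). A weighted linear matroid parity algorithm. *SIAM Journal on Computing*, **51**(2).

Lovász, L. (1980). Matroid matching and some applications. *Journal of Combinatorial Theory, Series B*, **28**, 208–236.

Ratliff, H. and Rosenthal, A. (1983). Order-picking in a rectangular warehouse: A solvable case of the traveling salesman problem. *Operations Research*, **31**, 507–521.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, Berlin.

Schwartz, J. (1980). Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, **27**, 701–717.

Traldi, L. (2011). Binary nullity, Euler circuits and interlace polynomials. *European Journal of Combinatorics*, **32**, 944–950.
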